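# The Optimal Time Mesh for Canonical Gradient Descent on Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Canonical gradient descent solves a system of equations by applying Euler's method to a flow along which the squared residual falls linearly and vanishes at a known time. We ask how few steps suffice on the best time mesh, provided that the mesh is deterministic, is fixed before the system is seen, and does not extend past the terminal time. Consider linear systems of arbitrary dimension with condition number at most $k$, in exact arithmetic. We prove that the least number of steps which guarantees a reduction of the squared residual by a factor $\rho\le 1/10$ is of order $k^{3/2}\rho^{-1/4}+\rho^{-1}$, up to a factor $O(\log^{9/4}(k/\rho))$. The previous bound was $k^2/\rho^2$. The exponent $3/2$ lies strictly between the exponent $2$ that uniform meshes require and the exponent $1$ that predetermined steps attain when the gradient is not normalized. The upper bound comes from an explicit mesh. That mesh also applies to nonlinear systems when the starting point is close enough to a nonsingular zero.

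**Index Terms**—Computational complexity, linear systems, terminal attractors, nonuniform meshes, Chebyshev polynomials.

## 1 INTRODUCTION

MANY iterative methods for systems of equations are discretizations of a continuous descent on the residual. Their cost depends both on the flow and on the way its time axis is sampled.

For the ordinary gradient flow of a linear system with condition number $k$, the effect of sampling is well understood. Equal steps need order $k^2$ iterations on the normal equations. Young's Chebyshev steps [2] need order $k$, like conjugate gradients [3], and the same idea is used to integrate stiff equations [4]. For general strongly convex objectives with condition number $\kappa$, the silver steps of Altschuler and Parrilo [5] need about $\kappa^{0.786}$ iterations. This rate has recently been shown to be optimal for predetermined steps [6], [7]. Such lower bounds must use nonquadratic functions, since Young's steps give $\sqrt\kappa$ on quadratics.

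A different family of flows has terminal attractors [8] and reaches the solution in finite time. Bianchini, Fanelli, and Gori [1] divide the gradient by its squared norm, so that the error falls at a constant rate whatever the system. They call the Euler discretization *canonical gradient descent* (CGD). For linear systems they prove that $\lceil k^2/\rho^2\rceil$ equal steps reduce the squared residual by a factor $\rho$, and that restarts lead to $O(k^2\log(1/\rho))$ steps. Euler schemes for other finite-time flows are studied in [9]. Betti et al. [10] optimize the prescribed decay in continuous time and explicitly leave aside the cost of discretization. The closest classical rule is Polyak's step [11], which uses the same normalization but reads the current error at every iteration. With a fixed multiplier, it needs order $k^2$ iterations in the worst case [12].

The canonical flow has the same clock for every system. It therefore makes sense to ask for the best way of dividing that clock, a question which, to our knowledge, has not been raised. Young's argument does not answer it. A prescribed time step becomes a multiplier of the gradient only after division by a quantity that depends on the whole trajectory. Even with one unknown, the iteration has the form $x\mapsto x-h/x$, which is Boole's ergodic transformation [13].

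In this paper we determine the worst-case number of steps on the best predetermined mesh, up to logarithmic factors. For linear systems it is

$$k^{3/2}\rho^{-1/4}+\rho^{-1}.$$

Unequal steps thus accelerate CGD, but only halfway to the Chebyshev exponent. In terms of $\kappa=k^2$, the barrier is $\kappa^{3/4}$, and it occurs already on quadratic functions. The result concerns this scheme and does not give a linear solver faster than conjugate gradients.

Section 2 defines the problem and states the main theorem. Section 3 gives the lower bounds, and Section 4 constructs the mesh. Section 5 treats nonlinear systems near a zero, and Section 6 lists what remains open. All proofs are in the Appendix.

## 2 CANONICAL GRADIENT DESCENT ON A MESH

For a system $F(x)=0$, let $E(x)=\frac12\|F(x)\|^2$ and $E_0=E(x_0)>0$. All norms are Euclidean. With the terminal time scaled to one, the flow of [1] is

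$$\frac{dx}{dt}=-E_0\frac{\nabla E}{\|\nabla E\|^2},\qquad\text{so that}\qquad E(x(t))=(1-t)E_0 .$$

A *mesh* is a sequence $0=t_0<t_1<\dots<t_N\le1$, with steps $h_i=t_{i+1}-t_i$. Euler's method on this mesh is

$$x_{i+1}=x_i-h_iE_0\frac{\nabla E(x_i)}{\|\nabla E(x_i)\|^2}.\tag{1}$$

We write $E_i=E(x_i)$. The algorithm of [1] is the case $h_i=1/N$. Until Section 5 we take $F(x)=Ax-b$, with $A$ nonsingular and $k(A)=\|A\|\,\|A^{-1}\|$.

**Definition 2.1.** *A mesh is $(k,\rho)$-admissible if (1) gives $E_N\le\rho E_0$ in every dimension, for every $A$ with $k(A)\le k$, every $b$, and every $x_0$ with $E_0>0$. The least number of steps of an admissible mesh is denoted by $N^*(k,\rho)$.*

**Theorem 2.1.** *There is an absolute constant $C$ such that, for all $k\ge1$ and $0<\rho\le1/10$,*

$$\frac1{156}\left(\frac{k^{3/2}}{\rho^{1/4}}+\frac1\rho\right)\le N^*(k,\rho)\le C\left(\frac{k^{3/2}}{\rho^{1/4}}+\frac1\rho\right)\ln^{9/4}\frac k\rho .$$

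The two inequalities follow from Theorems 3.1 and 4.1. From now on $0<\rho\le1/10$, and $C$ denotes absolute constants whose values may change.

Rescaling $F$ or $x$ does not change the ratios $E_i/E_0$. We may therefore assume that $E_0=1$ and that the spectrum of $M=A^TA$ lies in $[1/\kappa,1]$, where $\kappa=k^2$. Put

$$g_i=\nabla E(x_i),\qquad s_i=\|g_i\|^2,\qquad \alpha_i=\frac{h_i}{s_i},\qquad d_i=\frac12\alpha_i^2\,g_i^TMg_i .$$

We call $d_i$ the *defect* of step $i$.

**Lemma 2.1.** *Iteration (1) is well defined, $g_{i+1}=(I-\alpha_iM)g_i$, and*

$$E_i=1-t_i+\sum_{j<i}d_j,\qquad \frac{2E_i}{\kappa}\le s_i\le 2E_i .\tag{2}$$

*If $\alpha_i\le1$, no eigencomponent of the gradient grows in modulus at step $i$, and*

$$d_i\le\frac{h_i}{2}\ln\frac{s_i}{s_{i+1}} .\tag{3}$$

**Remark 2.1.** Defects are nonnegative, so the gap between $E_i$ and the continuous value $1-t_i$ never shrinks. An admissible mesh therefore satisfies

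$$t_N\ge1-\rho,\qquad \sum_i d_i\le\rho,\qquad 1-t_i\le E_i\le1-t_i+\rho .\tag{4}$$

In particular, it tracks the continuous error at every node, which is the consistency requirement of [1, Definition 2.1].

## 3 LOWER BOUNDS

Let $\bar h=\max_ih_i$. The exponent $3/2$ results from two opposing constraints on $\bar h$. First, every long step is harmful for some starting point.

**Lemma 3.1 (Long steps).** *For every mesh satisfying Definition 2.1 and every $i<N$, there is a $2\times2$ system with $k(A)=k$ and a starting point for which $d_i\ge\kappa h_i^2/18$. Consequently,*

$$\bar h\le\sqrt{18\rho}\,/k .$$

Second, a mesh without long steps cannot imitate a Chebyshev polynomial of high degree. The proof uses a classical device of polynomial inequalities, namely evaluation just outside the interval (see [14]).

**Lemma 3.2 (Short steps).** *If $k\ge2$, every $(k,\rho)$-admissible mesh with $\bar h\le1/16$ has*

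$$N\ge\frac{k}{70\sqrt{\bar h}} .$$

**Theorem 3.1.** *Every $(k,\rho)$-admissible mesh has*

$$N\ge\max\left\{\frac{k^{3/2}}{150\,\rho^{1/4}},\ \frac1{6\rho}\right\}.$$

The same lemmas show that a fast mesh must have unequal steps and must sometimes increase the error.

**Corollary 3.1.** *An admissible mesh with equal steps has $N\ge k^2/4900$. An admissible mesh on which $E_i$ is nonincreasing, for all the systems and starting points of Definition 2.1, has $N\ge k^2/20$.*

## 4 A NEARLY OPTIMAL MESH

If $s_i$ were constant, Chebyshev steps could be used directly. However, a long step can excite the components of large eigenvalue. This raises $s_i$ and shortens the effective steps that were meant to damp those components. Since the mesh cannot observe the event, it must recover from it blindly, and without disturbing the trajectories on which nothing has gone wrong. We first build cycles that tolerate small changes of $s_i$. We then arrange them in sweeps that provide the recovery.

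### 4.1 Cycles

For odd $m$, consider the classical polynomial

$$P_m(z)=\prod_{l=1}^{(m-1)/2}\left(1-\frac{z}{\sin^2(l\pi/m)}\right),\qquad P_m(\sin^2\phi)=\frac{\sin m\phi}{m\sin\phi}.$$

Closely related Fejér polynomials are used as step blocks for unnormalized gradient descent in [15]. For $j\ge1$, put

$$Q_j(z)=\prod_{r=1}^{j}P_{3^r}(z)^{3^{j-r}}=\prod_l(1-\beta_lz).$$

The *cycle* $\mathcal C_j$ is the list of the numbers $\beta_l$, with multiplicity and in nondecreasing order. The reciprocals of the roots of $P_m$ add up to $(m^2-1)/6$. Hence

$$|\mathcal C_j|\le\frac{j3^j}{2},\qquad \max_l\beta_l\le\frac{9^j}{6},\qquad \frac{9^j}{7}\le\sum_l\beta_l\le\frac{9^j}{4}.\tag{5}$$

**Lemma 4.1.** *Let $1\le j\le J$, $\delta=1/(400J^2)$, and $0\le z\le1/20$. For every $q\le|\mathcal C_j|$ and all real $z_1,\dots,z_q$ with $|z_l-z|\le\delta z$,*

$$\prod_{l\le q}|1-\beta_lz_l|\le1 .$$

### 4.2 Sweeps

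Put

$$\ell=\lceil\ln(400\kappa/\rho)\rceil\ge9,\qquad D=504+126\ell,\qquad C_1=2\cdot10^5 .$$

A *stage* is a time interval $[1-2\Lambda,\,1-\Lambda]$ with $\rho/4\le\Lambda\le1/2$. Given an integer $J\ge1$, let

$$\omega=\frac{\Lambda}{20\kappa},\qquad B=9^J,\qquad\delta=\frac1{400J^2}.$$

*Level $j$* consists of $DB$ repetitions of the list of steps $\omega\mathcal C_j$. A *sweep* consists of the levels $J,J-1,\dots,1$, in this order. We fill the stage with consecutive sweeps and cut the last one at the end of the stage. By (5), a complete sweep has at most $DJB^{3/2}$ steps, and its duration lies between $DB^2\omega/7$ and $DB^2\omega/3$.

In the next three lemmas, all indices belong to one stage filled in this way. We assume that $B^2\le\kappa$ and that $E\le2$ at the start of the stage.

Call an eigenvalue of $M$ *slow* if it is at most $1/B$, and *fast* otherwise. Write $s_i=G_i+S_i$, where $G_i$ and $S_i$ are the contributions of the slow and the fast eigenvalues. Let $W_i$ be the contribution of the fast eigenvalues to $E_i=\frac12g_i^TM^{-1}g_i$. Finally, let $i_0$ be the first index with $s_i<B\omega$, if there is one.

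**Lemma 4.2.** *The slow components of the gradient never grow in modulus. If $S_i\ge G_i$ and $\alpha_i\le1$, then $W_{i+1}\le W_i-h_i/4$. In all cases,*

$$W_{i+1}\le\max\{W_i-h_i/4,\ B\max(G_i,h_i)\}.\tag{6}$$

*For $i\ge i_0$ we have $W_i\le B^2\omega$ and $20\omega\le G_i<B\omega$.*

A complete sweep is *calm* if it starts at an index $i\ge i_0$ and $\ln G_i$ falls by at most $\delta/3$ during it. One calm sweep removes the fast components, and a second one does not bring them back.

**Lemma 4.3.** *Let $\gamma$ be the value of $G_i$ at the start of a calm sweep. Then $S_i\le e^{-\ell}\gamma$ at its end. If the next sweep is also calm, then $S_i\le e^{-\ell}\gamma$ throughout that next sweep.*

Since $G_i$ is monotone and confined to a bounded range, few sweeps can fail to be calm. This gives the main estimate.

**Lemma 4.4.** *The defects of the stage add up to at most $C_1\ell^4B^2\omega$.*

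The estimate does not grow with the number of sweeps. It leads to the following algorithm, whose steps depend only on $k$ and $\rho$.

**Algorithm 1:** CGD on a swept mesh

**Input:** $A$, $b$, and $x_0$; a bound $k\ge k(A)$; a ratio $\rho\le1/10$.

**Output:** A vector $x$ with $E(x)\le\rho E(x_0)$.

**begin**

&emsp;$x\leftarrow x_0$; $\ E_0\leftarrow E(x_0)$; $\ p^*\leftarrow\lceil\log_2(2/\rho)\rceil$; $\ \Delta\leftarrow\rho/(2p^*)$;

&emsp;**for** $p\leftarrow1,\dots,p^*$ **do**

&emsp;&emsp;$\Lambda\leftarrow2^{-p}$; $\ \omega\leftarrow\Lambda/(20k^2)$;

&emsp;&emsp;**if** $C_1\ell^4\,81^J\omega\le\Delta$ for some integer $J\ge1$

&emsp;&emsp;&emsp;**then** fill the stage with sweeps, using the largest such $J$;

&emsp;&emsp;&emsp;**else** divide it into $\lceil\max(20k^2,\ell\Lambda/\Delta)\rceil$ equal steps;

&emsp;&emsp;**for** each step $h$ of the stage **do** $\ x\leftarrow x-hE_0\nabla E(x)/\|\nabla E(x)\|^2$;

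&emsp;**return** $x$;

**end**

**Theorem 4.1.** *The mesh of Algorithm 1 is $(k,\rho)$-admissible, and its number of steps is at most*

$$C\left(k^{3/2}\rho^{-1/4}\ell^{9/4}+\ell^2/\rho\right).$$

### 4.3 Restarts

As in [1], high accuracy is obtained more cheaply by restarting with $E_0$ replaced by the current error.

**Corollary 4.1.** *Let $k(A)\le k$, $b\ne0$, and $0<\varepsilon\le1/2$. Starting from $x_0=0$, repeated runs of Algorithm 1 with $\rho=1/10$ reach relative solution error $\varepsilon$ in*

$$O\big(k^{3/2}\log^{9/4}(2k)\,\log(k/\varepsilon)\big)$$

*steps, each costing two matrix-vector products and $O(n)$ further operations in dimension $n$.*

The corresponding count in [1] is $O(k^2\log(k/\varepsilon))$.

## 5 NONLINEAR SYSTEMS

Iteration (1) commutes with dilations about a zero of $F$. Admissible meshes can therefore be used near any nonsingular zero.

**Theorem 5.1.** *Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable near a zero $\hat x$, and suppose that $F'(\hat x)$ is nonsingular with condition number at most $k$. Fix a $(k,\rho)$-admissible mesh. Then $\hat x$ has a neighborhood $V$, depending on $F$ and on the mesh, such that for every $x_0\in V\setminus\{\hat x\}$ iteration (1) is well defined, $x_N\in V$, and $E_N\le2\rho E_0$.*

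Thus, within $V$, each run of the mesh of Algorithm 1 with $\rho=1/10$ divides the error by at least five in $O(k^{3/2}\log^{9/4}(2k))$ steps. We give no estimate for the size of $V$.

## 6 CONCLUSIONS

On linear systems, the best predetermined mesh for canonical gradient descent has $k^{3/2}\rho^{-1/4}+\rho^{-1}$ steps, up to logarithmic factors. No step can be much longer than $\sqrt\rho/k$, because some trajectory meets it at the worst moment. Swept cycles use steps of nearly this length and recover from the damage without observing it.

The construction is of theoretical interest. Its constants are large, and we report no experiments. The analysis assumes exact arithmetic. Placing long steps last amplifies rounding errors, so an implementation would need an ordering of the kind studied in [16].

The logarithmic gap in Theorem 2.1 remains open. The lower bound does not cover random meshes or steps whose sum exceeds the terminal time, and we do not know whether either can lower the exponent $3/2$.

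## APPENDIX

### Proof of Lemma 2.1

Since $E$ is quadratic with Hessian $M$, we have $g_{i+1}=(I-\alpha_iM)g_i$ and $E_{i+1}=E_i-h_i+d_i$. By induction, $E_i\ge1-t_i>0$ for $i<N$, so $g_i\neq0$. The bounds on $s_i$ follow from $E_i=\frac12g_i^TM^{-1}g_i$.

If $\alpha_i\le1$, every eigenvalue $\lambda$ satisfies $0\le(1-\alpha_i\lambda)^2\le1-\alpha_i\lambda$. Hence $\alpha_ig_i^TMg_i\le s_i-s_{i+1}$, and

$$d_i\le\frac{h_i}2\,\frac{s_i-s_{i+1}}{s_i}\le\frac{h_i}2\ln\frac{s_i}{s_{i+1}} .\qquad\square$$

### Proof of Lemma 3.1

Take $M=\operatorname{diag}(1/\kappa,1)$. Move the starting point along the ellipse $E=1$ from one principal axis to the other. The vector $g_i$ depends continuously on the starting point. At the two ends of the arc it is a nonzero multiple of the first and of the second coordinate vector, respectively. For some starting point, therefore, its two components have equal modulus.

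For this starting point, $g_i^TMg_i\ge s_i/2$ and $E_i\ge\kappa s_i/4$. By (4), $E_i\le1.1$, so $s_i\le4.4/\kappa$. It follows that

$$d_i\ge\frac{h_i^2}{4s_i}\ge\frac{\kappa h_i^2}{18}.$$

Since $d_i\le\rho$, the bound on $\bar h$ follows. $\square$

### Proof of Lemma 3.2

Let $m$ be the first index with $t_m\ge1/2$, and put $R=\kappa\bar h\le\kappa$. Let $1/\kappa=\lambda_0<\dots<\lambda_m=1$ be the extremal points of the Chebyshev polynomial $T_m$ transplanted to $[1/\kappa,1]$. Let $L_0,\dots,L_m$ be the Lagrange basis at these points. The numbers $L_j(-1/R)$ alternate in sign, so

$$T:=\sum_j|L_j(-1/R)|=T_m\!\left(1+2\,\frac{1/R+1/\kappa}{1-1/\kappa}\right)\le T_m\!\left(1+\frac8R\right)\le e^{4m/\sqrt R}.$$

Put $w_j=|L_j(-1/R)|/T$ and take $M=\operatorname{diag}(\lambda_0,\dots,\lambda_m)$. Choose the starting point so that $\lambda_j$ contributes $0.1w_j$ to $E_0$, with an additional $0.9$ for $j=0$.

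Let $P(\lambda)=\prod_{i<m}(1-\alpha_i\lambda)$, formed with the actual multipliers of this trajectory. By (4), $E_m\le0.6$. Therefore

$$P(\lambda_0)^2\le\frac23,\qquad \sum_jw_jP(\lambda_j)^2\le6 .$$

For $i<m$ we have $E_i>1/2$, so $s_i>1/\kappa$ and $\alpha_i\le R\le\kappa$. Hence $P(\lambda_0)\ge1-\sum_{i<m}\alpha_i/\kappa$, which gives $\sum_{i<m}\alpha_i\ge\kappa/6$.

Now use $1+v\ge2^v$ for $0\le v\le1$, followed by Lagrange interpolation and the Cauchy–Schwarz inequality:

$$2^{1/(6\bar h)}\le\prod_{i<m}\Big(1+\frac{\alpha_i}R\Big)=P(-1/R)\le T\sum_jw_j|P(\lambda_j)|\le\sqrt6\,e^{4m/\sqrt R}.$$

Taking logarithms gives

$$\frac{\ln2}{6\bar h}\le\frac{\ln6}2+\frac{4N}{k\sqrt{\bar h}} .$$

Since $\bar h\le1/16$, we have $\frac12\ln6\le0.056/\bar h$. Thus $4N/(k\sqrt{\bar h})\ge0.059/\bar h$, and the claim follows. $\square$

### Proof of Theorem 3.1

For a scalar equation, $d_i=h_i^2/(4E_i)$. By (4) and the Cauchy–Schwarz inequality,

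$$\rho\ge\frac1{4.4}\sum_ih_i^2\ge\frac{0.81}{4.4\,N},$$

so $N\ge1/(6\rho)$.

If $k\ge22$, Lemma 3.1 gives $\bar h\le1/16$. Lemmas 3.1 and 3.2 then yield

$$N\ge\frac{k^{3/2}}{70\,(18\rho)^{1/4}}\ge\frac{k^{3/2}}{150\,\rho^{1/4}} .$$

If $k<22$, then $k^{3/2}\rho^{-1/4}\le19/\rho\le114N$. $\square$

### Proof of Corollary 3.1

Equal steps have $\bar h\le1/N$. For $k\ge22$, Lemmas 3.1 and 3.2 give $N\ge k\sqrt N/70$. For $k<22$ the first claim is trivial.

If the error never increases, then $d_i\le h_i$ on every trajectory. Lemma 3.1 gives $h_i\le18/\kappa$, so $N\ge0.9\kappa/18$. $\square$

### Proof of Lemma 4.1

For $u\ge0$, let

$$\psi(u)=\max\{1-(1-\delta)u,\ (1+\delta)u-1\}.$$

Then $|1-\beta_lz_l|\le\psi(\beta_lz)$. Also, $\psi(u)\le1$ exactly when $u\le2/(1+\delta)$. As the $\beta_l$ are nondecreasing, every partial product of the numbers $\psi(\beta_lz)$ is at most the larger of $1$ and their full product. It suffices to bound the full product by $1$.

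Put $\xi=\sqrt z$. If $3^j\xi\le2$, then $\beta_lz\le2/3$ by (5), and every factor is at most $1$. Otherwise there is $r_0\in\{1,\dots,j\}$ with $2<3^{r_0}\xi\le6$.

Let $\zeta=(1+\mathrm i\sqrt\delta)^2$. Since $\operatorname{Re}\zeta=1-\delta$ and $|\zeta|=1+\delta$, we have $\psi(u)\le|1-u\zeta|$ for all $u\geq0$. The full product is therefore at most $|Q_j(z\zeta)|$.

Put $\phi=\arcsin\big(\xi(1+\mathrm i\sqrt\delta)\big)$ and $y=|\operatorname{Im}\phi|$. On the segment from $\xi$ to $\xi(1+\mathrm i\sqrt\delta)$, the derivative of $\arcsin$ has modulus at most $2$. Hence $y\le2\xi\sqrt\delta=\xi/(10J)$.

The quotient $\sin m\phi/\sin\phi$ is a sum of $m$ exponentials, each of modulus at most $e^{my}$. Moreover, $|\sin m\phi|\le e^{my}$ and $|\sin\phi|\ge\xi$. Thus

$$|P_m(z\zeta)|\le e^{my}\min\{1,\ 1/(m\xi)\}.$$

Use the second term of the minimum for $m=3^{r_0}$ and the first term for the other factors of $Q_j$. This gives

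$$\ln|Q_j(z\zeta)|\le j3^jy-3^{j-r_0}\ln2\le3^j\xi\left(\frac1{10}-\frac{\ln2}6\right)<0 .\qquad\square$$

### Proof of Lemma 4.2

Throughout the stage, $E_i\ge\Lambda$ and $h_i\le B\omega$. By (2),

$$s_i\ge40\omega,\qquad\alpha_i\le B/40 .\tag{7}$$

The slow components are therefore multiplied by numbers in $[0,1]$. For the fast components,

$$W_i\le\frac{BS_i}2,\qquad W_{i+1}\le W_i-\alpha_iS_i+\frac{\alpha_i^2S_i}2 .$$

If $S_i\ge G_i$ and $\alpha_i\le1$, then $W_{i+1}\le W_i-\alpha_iS_i/2\le W_i-h_i/4$. Otherwise $S_i<\max(G_i,h_i)$, and

$$W_{i+1}\le\frac{BS_i}2+\frac{\alpha_ih_i}2\le B\max(G_i,h_i).$$

This proves (6).

At $i_0$ we have $G_{i_0}<B\omega$ and $W_{i_0}\le B^2\omega$. The bounds $G_i<B\omega$ and $W_i\le B^2\omega$ persist by monotonicity and (6). Finally, $B^2\omega\le\Lambda/20$, so for $i\ge i_0$

$$G_i\ge\frac{2(E_i-W_i)}\kappa\ge\frac\Lambda\kappa=20\omega .\qquad\square$$

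### Proof of Lemma 4.3

During the calm sweep, $\gamma/2\le G_i\le\gamma$. Let $j_*$ be the largest integer with $9^{j_*}\omega\le\gamma/2$. By Lemma 4.2, $1\le j_*<J$. By maximality, $\gamma<18\cdot9^{j_*}\omega$.

*The levels above $j_*$.* We claim that, at the start of each level $j\ge j_*$,

$$W_i\le18\cdot9^jB\omega .\tag{8}$$

For $j=J$ this follows from Lemma 4.2. Suppose that it holds for some $j>j_*$. During level $j$ we have $\max(G_i,h_i)\le2\cdot9^j\omega$. By (5), the steps of this level satisfy

$$\frac14\sum h_i\ge\frac{DB\,9^j\omega}{28}\ge18\cdot9^jB\omega .$$

By (6), the level ends with $W_i\le2\cdot9^jB\omega$, which is (8) for $j-1$.

*The remaining levels.* From the start of level $j_*$ to the end of the sweep, $h_i\le9^{j_*}\omega\le G_i$. Hence $\alpha_i\le1$ and $S_i$ is nonincreasing.

The first $504B$ cycles of level $j_*$ have $\frac14\sum h_i\ge18\cdot9^{j_*}B\omega$. If $S_i\ge G_i$ at all of their steps, Lemma 4.2 and (8) force $W_i=0$ at their end. Otherwise $S_i<G_i\le\gamma$ at one of them. In both cases $S_i\le\gamma$ after these cycles, and from then on $s_i\le2\gamma<36\cdot9^{j_*}\omega$.

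The other $126\ell B$ cycles of level $j_*$ have duration at least $18\ell B\,9^{j_*}\omega$. Their multipliers thus satisfy $\sum\alpha_i\ge\ell B/2$. For every fast eigenvalue $\lambda$,

$$\prod(1-\alpha_i\lambda)^2\le\exp\Big(-\frac2B\sum\alpha_i\Big)\le e^{-\ell}.$$

This proves the first assertion.

*The next sweep.* If it is calm too, then $G_i\ge e^{-2\delta/3}\gamma\ge\gamma/(1+\delta)$ throughout it. Also $e^{-\ell}\le\delta$, because $J^2\le B\le\kappa$.

We argue by induction on the steps of this sweep. Suppose that $S_i\le e^{-\ell}\gamma$ has held up to the current step. Then, at all these steps,

$$\frac\gamma{1+\delta}\le s_i\le(1+\delta)\gamma .$$

For an eigenvalue $\lambda$, put $z=\lambda\omega/\gamma\le1/20$. A step $h_i=\beta\omega$ multiplies the corresponding gradient component by $1-\beta z'$, where $z'=z\gamma/s_i$ satisfies $|z'-z|\le\delta z$.

Apply Lemma 4.1 to each completed cycle and to the current partial cycle. After the current step, no component is larger in modulus than it was at the start of the sweep. Hence $S_{i+1}\le e^{-\ell}\gamma$, which completes the induction. $\square$

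### Proof of Lemma 4.4

Note that $J\le\ln B\le\ell$. We divide the steps into three groups.

*Steps before $i_0$.* If $i_0$ does not exist, this group is the whole stage. Here $\alpha_i\le1$. At the start of the stage $s_i\le4$, and throughout the stage $s_i\ge2\Lambda/\kappa\ge\rho/(2\kappa)$. By (3), these defects add up to at most $B\omega\ell/2$.

*Steps in regular sweeps.* Call a sweep *regular* if both it and its predecessor are calm. Split $d_i$ into the contributions of the slow and the fast eigenvalues. By (7) and the argument for (3), the slow contribution is at most

$$\frac{h_i}2\,\frac{G_i-G_{i+1}}{s_i}\le\frac{B\omega}2\ln\frac{G_i}{G_{i+1}} .$$

By Lemma 4.2, these terms add up to at most $B\omega\ell/2$.

Lemma 4.3 gives $S_i/s_i\le2e^{-\ell}$ in a regular sweep. The fast contribution is therefore at most

$$\frac12h_i\alpha_i\frac{S_i}{s_i}\le h_iBe^{-\ell}.$$

These terms add up to at most $\Lambda Be^{-\ell}\le B\omega/20$.

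*All other steps.* After $i_0$, the quantity $\ln G_i$ falls by at most $\ln B$ in total. At most $3\ln B/\delta\le1200\ell^3$ complete sweeps starting at or after $i_0$ can therefore fail to be calm. The steps of this group lie in those sweeps, in their successors, in the first two sweeps containing a step $i\ge i_0$, or in the last sweep. These are at most $2400\ell^3+3$ sweeps.

Consider consecutive steps $u,\dots,v-1$ of one such sweep, with $u\ge i_0$. The slow part of $E_i$ is nonincreasing and $W_v\le B^2\omega$. Hence

$$\sum_{i=u}^{v-1}d_i=t_v-t_u+E_v-E_u\le\Big(\frac D3+1\Big)B^2\omega\le61\ell B^2\omega .$$

The three groups together contribute less than $C_1\ell^4B^2\omega$. $\square$

### Proof of Theorem 4.1

We have $\rho/4<2^{-p^*}\le\rho/2$ and $2\le p^*\le2\ell$. Thus $\rho/(4\ell)\le\Delta\le\Lambda$ in every stage. We show by induction that the defects of each stage add up to at most $\Delta$. The induction hypothesis and (2) give $E\le2$ at the start of the stage.

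Suppose first that the stage is filled with sweeps. The inequality $C_1\ell^4B^2\omega\le\Delta\le20\kappa\omega$ implies $B^2\le\kappa$, so Lemma 4.4 bounds the defects by $\Delta$.

Since $DB^2\omega\le\Lambda$, the stage contains at most $8\Lambda/(DB^2\omega)$ sweeps, including the incomplete one. It therefore has at most $160\kappa J/\sqrt B$ steps. The maximality of $J$ gives $81C_1\ell^4B^2\omega>\Delta$. The number of steps is thus at most

$$C\kappa^{3/4}\ell^2(\Lambda/\Delta)^{1/4}.$$

Suppose next that the stage has equal steps. Then $h_i\le\min(\omega,\Delta/\ell)$, so $\alpha_i\le1$. As in the first part of the proof of Lemma 4.4, inequality (3) bounds the defects by $\Delta/2$.

This case occurs only when $81C_1\ell^4\omega>\Delta$, which implies $\kappa\le C\ell^4\Lambda/\Delta$. The number of steps is thus at most

$$C\kappa^{3/4}\ell\,(\Lambda/\Delta)^{1/4}+2\ell\Lambda/\Delta .$$

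By (2), $E_N\le2^{-p^*}+p^*\Delta\le\rho$. Summing the step counts over $\Lambda=2^{-p}$ and using $\Delta\ge\rho/(4\ell)$ gives the stated bound. $\square$

### Proof of Corollary 4.1

After $q$ runs, $\|Ax-b\|\le10^{-q/2}\|b\|$. The relative solution error is then at most $k\,10^{-q/2}$. Take $q=\lceil2\log_{10}(k/\varepsilon)\rceil$ and apply Theorem 4.1. $\square$

### Proof of Theorem 5.1

Put $A=F'(\hat x)$ and $F_r(y)=F(\hat x+ry)/r$. As $r\to0$, the maps $F_r$ and their Jacobians converge to $y\mapsto Ay$ and to $A$, uniformly on bounded sets. With $r=\|x_0-\hat x\|$, the change of variable $x=\hat x+ry$ turns (1) for $F$ into (1) for $F_r$, started on the unit sphere.

For the linear map, the iterates of index $i<N$ that start on the unit sphere form a compact set. By Lemma 2.1, the gradient does not vanish on this set. By induction on $i$, the iterates for $F_r$ are well defined for small $r$ and converge to the linear ones, uniformly in the starting point. For all small $r$ we therefore have $E_N\le2\rho E_0$ and $\|x_N-\hat x\|=O(r)$.

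Choose an open ball $U$ about $\hat x$ on which $E(x)$ is comparable to $\|x-\hat x\|^2$. For sufficiently small $\eta>0$, the set $V=\{x\in U:E(x)<\eta\}$ has the required properties. $\square$
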